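# Trust-region SQP with nonmonotone penalty parameters: convergence without Lipschitz conditions or regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region SQP algorithm of Gomes, Maciel and Martínez is known to have one stationary limit point when the gradients are Lipschitz and all limit points are feasible and regular. We strengthen this theorem, still assuming that the iterates, multiplier estimates and Hessian approximations are bounded.

With a safeguard on the normal step and the multiplier update, continuous differentiability suffices: if some limit point is feasible, then some limit point satisfies the approximate Karush–Kuhn–Tucker (AKKT) condition. No constraint qualification is assumed. The safeguard can always be implemented, and it is unnecessary under the original hypotheses.

If, in addition, the constraints are subanalytic or satisfy an error bound, then *every* feasible limit point is AKKT, provided that $\omega(t)^2\zeta(t)=O(t)$. Here $\omega$ is a modulus of continuity of the gradients and $\zeta$ bounds the change of the multiplier estimate between consecutive trial steps. This condition holds whenever one estimate is used per iteration, and it is sharp.

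**Key words:** Nonlinear programming, successive quadratic programming, trust regions, augmented Lagrangians, sequential optimality conditions.

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ C(x)=0,\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and the bounds may be infinite. We write $g=\nabla f$, and $A$ for the Jacobian of $C$.

Gomes, Maciel and Martínez [15], extending work of Dennis, El-Alem and Maciel [10], solve (1) by a trust-region successive quadratic programming (SQP) method. Its merit function is

$$\psi(x,\lambda,\theta)=\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),\tag{2}$$

where $\ell(x,\lambda)=f(x)+C(x)^T\lambda$ and $\varphi(x)=\frac12|C(x)|^2$. The estimates $\lambda$ are bounded but otherwise arbitrary, and the penalty parameter $\theta$ need not be monotone.

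Their main result, Theorem 6.8, assumes bounded iterates, Lipschitz gradients and certain properties of the normal step. It says that all limit points are stationary for $\varphi$ on $\Omega$ and that, if all of them are feasible and regular, at least one is a Karush–Kuhn–Tucker (KKT) point. For bounded iterates we prove the following.

(i) The Lipschitz assumption can be deleted, with no change in the algorithm.

(ii) Regularity can be deleted as well if the normal step and the multiplier update are safeguarded. If one limit point is feasible, the algorithm then generates an AKKT sequence, even when $\theta$ tends to zero.

(iii) All feasible limit points are AKKT if two further conditions hold. One is a Łojasiewicz inequality, valid for regular and for subanalytic constraints. The other is $\omega(t)^2\zeta(t)=O(t)$, valid for arbitrary estimates if the gradients are Hölder continuous with exponent $1/2$, and for all $C^1$ data if one estimate is used per iteration.

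(iv) The last condition is sharp, already for a convex problem in two variables with one linear constraint.

The closest earlier result without regularity is due to El-Alem [11]. It treats the class of [10] for smooth equality constrained problems and gives a subsequence satisfying conditions of Fritz John type. Such conditions hold at any feasible point with dependent constraint gradients, whatever $f$ is. Failure of a constraint qualification also remains a possible outcome for the SQP methods in [7, 16, 19]. The recent analysis of composite steps with rank-deficient Jacobians in [18] concludes nothing about optimality when the merit parameter vanishes.

Sequential optimality conditions are known for methods of other kinds. Stabilized SQP methods [14, 21] use a different subproblem and assume second derivatives. Inexact restoration methods [5, 17] assume that a nonlinear restoration phase succeeds. Augmented Lagrangian methods [1] need only $C^1$ data, but each iterate requires the approximate solution of a nonlinear subproblem. We know of no earlier form of (i)–(iv) for the algorithms of [10, 15].

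Several tools are borrowed. Section 5 adapts the corresponding section of [15], with general summable nonmonotonicity as in [17]. Normal steps bounded by the gradient of $\varphi$ appear in [9], and normal steps that are small relative to the radius appear in [12]. The proof of Lemma 6.1 uses an interval of acceptable radii that backtracking cannot skip, as in [13, 15]. Lemma 7.3 ends with the usual path-length argument of unconstrained trust-region theory [8]. A Łojasiewicz inequality for the infeasibility was used for augmented Lagrangian methods in [4].

Section 2 explains the ideas and Section 3 states the algorithm. Sections 4 and 5 treat the inner loop and feasibility. One AKKT limit point is found in Section 6, and all feasible limit points are treated in Section 7, which ends with the main theorem. Section 8 contains two counterexamples and Section 9 some closing comments.

**Notation**

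The trust region is defined by an arbitrary norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The projection on $\Omega$ is $\Pi$ and the normal cone is $N_\Omega$. A point $x\in\Omega$ is *$\varphi$-stationary* if $-\nabla\varphi(x)\in N_\Omega(x)$. A feasible point is *regular* if the gradients of its active constraints are linearly independent.

A feasible point $x_*$ is an *AKKT point* [2] if there are $x^j\to x_*$, $y^j\in\mathbb R^m$ and $\mu^j\in N_\Omega(x_*)$ such that

$$g(x^j)+A(x^j)^Ty^j+\mu^j\to0 .$$

Every local minimizer is an AKKT point [2]. An AKKT point with the cone-continuity property is a KKT point [3]. That property follows from the Mangasarian–Fromovitz condition (MFCQ), and hence from regularity.

Constants in $O(\cdot)$ do not depend on the iteration or on the trial step.

## 2 Motivation

At the current pair $(x,\lambda)$ put $c=|C(x)|$ and

$$Q(s)=\ell(x,\lambda)+\nabla_x\ell(x,\lambda)^Ts+\tfrac12s^THs,\qquad M(s)=\tfrac12|C(x)+A(x)s|^2 .$$

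The argument $x$ will often be omitted. A trial step is $s_c=s_{nor}+s_{tan}$, where $s_{nor}$ reduces $M$, and $s_{tan}$ reduces $Q$ subject to $As_{tan}=0$. Given a multiplier increment $\Delta\lambda$, define

$$P_\ell=Q(0)-Q(s_c)-(C+As_c)^T\Delta\lambda,\qquad P_\varphi=M(0)-M(s_c).\tag{3}$$

The predicted and actual reductions are

$$Pred=\theta P_\ell+(1-\theta)P_\varphi,\qquad Ared=\psi(x,\lambda,\theta)-\psi(x+s_c,\lambda+\Delta\lambda,\theta),$$

and $\theta$ is decreased when necessary to obtain

$$Pred\ge \tfrac12P_\varphi.\tag{4}$$

The part of $P_\ell$ that can be negative is controlled by

$$\nu=|s_{nor}|+\max\{0,(C+As_{nor})^T\Delta\lambda\}.\tag{5}$$

Our first observation concerns iterations near a feasible point that is not AKKT. There a step is accepted before the radius becomes as small as a given multiple of $\nu$, and continuity of the gradients suffices to show this. Decreases of $\theta$ near the feasible set therefore identify AKKT points.

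The second observation concerns the other limit points. When $\theta\to0$, convergence of $\psi$ says nothing about $f$, so we study $\psi/\theta$. This function jumps upwards whenever $\theta$ is decreased. We shall find conditions under which the jumps have a finite sum.

## 3 Statement of the model algorithm

Fix $\delta_{min},\eta,L_1,L_2>0$ and numbers $\tau_k\ge0$ with $\sum_k\tau_k<\infty$.

**Algorithm 3.1**

Iteration $k$ starts with $x=x_k\in\Omega$, an estimate $\lambda=\lambda_k$ with $|\lambda|\le L_1$, and a symmetric matrix $H$ with $|H|\le L_2$. The algorithm stops if $x$ is a KKT point, or if it is infeasible and $\varphi$-stationary.

**Step 0.** *Initialization.* Choose $\delta\ge\delta_{min}$. Put $\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\}$ and $\theta'=(1+\tau_k)\theta_k^{min}$.

**Step 1.** *Normal step.* If $c=0$, put $s_{nor}=0$. Otherwise choose $s_{nor}$ with $x+s_{nor}\in\Omega$, $\|s_{nor}\|\le0.8\delta$ and $M(s_{nor})<M(0)$.

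**Step 2.** *Tangent step.* Let $d_{tan}$ be the projection of $-\eta\nabla Q(s_{nor})$ on

$$\mathcal T=\{d\mid Ad=0,\ x+s_{nor}+d\in\Omega\}.$$

Choose $s_{tan}\in\mathcal T$ so that $s_c=s_{nor}+s_{tan}$ satisfies $\|s_c\|\le\delta$ and

$$Q(s_{nor})-Q(s_c)\ge0.9\,[Q(s_{nor})-Q(s_{nor}+td_{tan})]$$

for all $t\ge0$ with $td_{tan}\in\mathcal T$ and $\|s_{nor}+td_{tan}\|\le\delta$.

**Step 3.** *Multipliers.* Choose $\Delta\lambda$ with $|\lambda+\Delta\lambda|\le L_1$.

**Step 4.** *Penalty parameter.* Let $\theta^{sup}$ be the largest $\theta\in[0,1]$ that satisfies (4). Put $\theta=\min\{\theta^{sup},\theta'\}$, and then $\theta'\leftarrow\theta$.

**Step 5.** *Acceptance.* If $Ared\ge0.1\,Pred$, end the iteration with $x_{k+1}=x+s_c$, $\lambda_{k+1}=\lambda+\Delta\lambda$, $\theta_k=\theta$, $\delta_k=\delta$ and $Ared_k=Ared$. Otherwise choose a new radius in $[0.1\delta,0.9\delta]$ and return to Step 1.

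**Remarks.**

One pass through Steps 1–5 is called a *trial*. Solving (4) gives

$$\theta^{sup}=1\ \text{ if }P_\ell\ge\tfrac12P_\varphi,\qquad \frac1{\theta^{sup}}=2\Big(1-\frac{P_\ell}{P_\varphi}\Big)\ \text{ otherwise}.\tag{6}$$

At a feasible point $P_\varphi=0\le P_\ell$, and elsewhere $P_\varphi>0$. So $\theta$ is always positive.

The projection in Step 2 has linear constraints. Its optimality conditions therefore supply $y\in\mathbb R^m$ and $\mu\in N_\Omega(x+s_{nor}+d_{tan})$ with

$$g(x)+A(x)^Ty+\mu=-d_{tan}/\eta-Hs_{nor}.\tag{7}$$

For a fixed $\gamma>0$ define

$$d_{nor}=\Pi(x-\gamma\nabla\varphi(x))-x,\qquad \sigma=|d_{nor}|.\tag{8}$$

The function $\sigma$ is continuous and vanishes exactly at the $\varphi$-stationary points.

By the *GMM algorithm* we mean Algorithm 6.1 of [15] with the direction (8), which is the one proposed and implemented there. It is the case of Algorithm 3.1 in which $\tau_k=N/(k+1)^{1.1}$ and $s_{nor}$ achieves at least $0.9$ of the largest decrease of $M$ available in Step 1 along $d_{nor}$. It also stops at feasible nonregular points, which is irrelevant for infinite sequences.

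## 4 Each iteration ends

The first assumption is A3 of [15]. The second is what inequalities (41)–(42) of that paper derive from its assumption A1.

**B1. Boundedness assumption.** *The iterates lie in a bounded set.*

**B2. Normal decrease assumption.** *If $x_*\in\Omega$ is not $\varphi$-stationary, there is $a>0$ such that $P_\varphi\ge a\min\{\delta,1\}$ in every trial with $|x_k-x_*|\le a$.*

By B1 and uniform continuity, there is a nondecreasing function $\omega$ on $(0,1]$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$, such that

$$|g(z)-g(x_k)|+|A(z)-A(x_k)|=O(\omega(t))\quad\text{for } z\in\Omega,\ \|z-x_k\|\le t\le1 .$$

The next two lemmas estimate the error of the model and the gain of the tangent step.

**Lemma 4.1.** *Under B1, every trial with $\delta\le1$ satisfies*

$$|Ared-Pred|\le O(\delta\omega(\delta))\,[\theta+c+\delta\omega(\delta)].\tag{9}$$

*Proof.* Put $e_f=f(x+s_c)-f(x)-g^Ts_c$ and $e=C(x+s_c)-C-As_c$. Both have size $O(\delta\omega(\delta))$. Direct substitution gives

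$$Pred-Ared=\theta\big[e_f+(\lambda+\Delta\lambda)^Te-\tfrac12s_c^THs_c\big]+(1-\theta)\big[(C+As_c)^Te+\tfrac12|e|^2\big].$$

Now use $|C+As_c|\le c$ and $\delta\le\omega(\delta)$. □

**Lemma 4.2.** *There is $\kappa>0$ such that, in every trial,*

$$Q(s_{nor})-Q(s_c)\ge\kappa|d_{tan}|\min\{|d_{tan}|,\delta\}.$$

*Proof.* We may suppose that $d=d_{tan}\ne0$. Since $\mathcal T$ is convex and contains $0$, we have $\nabla Q(s_{nor})^Td\le-|d|^2/\eta$. The value $t=\min\{1,\,0.2\delta/\|d\|,\,1/(\eta L_2)\}$ is admissible in Step 2, and it decreases $Q$ by at least $t|d|^2/(2\eta)$. □

**Lemma 4.3.** *Under B2, each iteration has finitely many trials.*

*Proof.* Only finitely many iterates have been generated, so Lemma 4.1 gives $|Ared-Pred|=o(\delta)$. It suffices to bound $Pred/\delta$ away from zero for small $\delta$. If $c>0$, this follows from B2 and (4).

If $c=0$, then $d_{tan}$ does not depend on $\delta$. It is nonzero by (7), because $x$ is not a KKT point. Moreover $\theta^{sup}=1$, so all trials use the same $\theta>0$, and Lemma 4.2 gives the bound. □

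## 5 The limit points are $\varphi$-stationary

From now on $\{x_k\}$ is an infinite sequence generated by Algorithm 3.1. A subscript $k$ on $c,\sigma,\varphi,\ell,\psi$ denotes evaluation at $(x_k,\lambda_k,\theta_k)$. We put $\bar\theta=\lim\theta_k^{min}$.

**Lemma 5.1.** *Under B1, $\theta_k\to\bar\theta$, the sequence $\{\psi_k\}$ converges, and $\sum_kAred_k<\infty$.*

*Proof.* We have $\theta_{k+1}^{min}\le\theta_k\le\theta_k^{min}+\tau_k$. Hence $\sum|\theta_k-\theta_k^{min}|<\infty$, and so $\sum|\theta_{k+1}-\theta_k|<\infty$. In the identity

$$\psi_{k+1}=\psi_k-Ared_k+(\theta_{k+1}-\theta_k)(\ell_{k+1}-\varphi_{k+1}),$$

the last term is therefore absolutely summable. Since $Ared_k\ge0$ and $\{\psi_k\}$ is bounded, the result follows. □

**Lemma 5.2.** *Assume B1 and let $a>0$. Only finitely many iterations satisfy $Pred\ge a\min\{\delta,1\}$ in all their trials.*

*Proof.* By (9) there is $\bar\delta\in(0,1]$ such that, in these iterations, any trial with $\delta\le\bar\delta$ is accepted. Thus $\delta_k\ge\min\{\delta_{min},0.1\bar\delta\}$, and $Ared_k$ is bounded away from zero. Apply Lemma 5.1. □

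**Theorem 5.3.** *Under B1 and B2, all limit points of $\{x_k\}$ are $\varphi$-stationary.*

*Proof.* At any other limit point, B2 and (4) would contradict Lemma 5.2. □

## 6 The algorithm finds an AKKT point

Near the feasible set we allow two kinds of iteration. The first corresponds to assumptions A4 and A5 of [15] and places no restriction on the multipliers. The second is available however degenerate the constraints are.

**B3. Algorithmic assumption.** *There are $\beta\ge1$ and $\bar c\in(0,1]$ such that each iteration with $c_k\le\bar c$ is either* standard*, meaning that all its trials satisfy*

$$|s_{nor}|\le\beta c,\qquad c\min\{\delta,c\}\le\beta P_\varphi,\tag{10}$$

*or* short*, meaning that all its trials satisfy*

$$\nu\le\beta\sqrt c\,\min\{\delta,1\},\qquad \sigma\nu\le\beta P_\varphi.\tag{11}$$

**How to satisfy B3.**

The computation in Lemma 4.2, applied to $M$ and $d_{nor}$, gives $\kappa'>0$ such that, for all $r>0$ and all $x$ in a given bounded subset of $\Omega$,

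$$\max\{M(0)-M(td_{nor})\mid 0\le t\le1,\ \|td_{nor}\|\le r\}\ \ge\ \kappa'\sigma\min\{\sigma,r\}.\tag{12}$$

We say that the *error bound* holds at a feasible point $x_*$ if the distance from $x$ to the feasible set is $O(|C(x)|)$ for $x\in\Omega$ near $x_*$. It holds under MFCQ [20], and so at regular points.

**Proposition 1.** *Assume B1, and let the error bound hold at every feasible limit point. Then $c_k=O(\sigma_k)$ when $c_k$ is small enough. If, moreover, the sequence comes from the GMM algorithm with $|s_{nor}|=O(c)$, then B2 and B3 hold, and all iterations with $c_k\le\bar c$ are standard.*

*Proof.* Let $x\in\Omega$ be close to a feasible limit point and let $z$ be a nearest feasible point to $x$. Then $|z-x|=O(c)$. By continuity of $A$ we may assume $|C+A(z-x)|\le c/2$, so that $\nabla\varphi(x)^T(z-x)\le-c^2/2$. The variational inequality of the projection (8) gives

$$\tfrac{\gamma}{2}c^2\le-\gamma\nabla\varphi(x)^T(z-x)\le\sigma\,(\gamma|\nabla\varphi(x)|+|z-x|)=O(\sigma c).$$

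Thus $c=O(\sigma)$ near each feasible limit point. Finitely many of these neighborhoods cover all feasible limit points. By B1, they contain all iterates with $c_k$ positive and small enough. This proves the first claim, and the others follow from (12) with $r=0.8\delta$. □

For general constraints we use the following rule.

**Algorithm S**

This is Algorithm 3.1 with Steps 1 and 3 restricted as follows. Fix $\kappa_0,\beta_0>0$. At an infeasible point put

$$r=\begin{cases}\min\{0.8\delta,\ \beta_0c\}&\text{if }\sigma\ge\kappa_0c,\\ \min\{0.8\delta,\ \beta_0\sigma,\ \sqrt c\,\delta\}&\text{if }\sigma<\kappa_0c.\end{cases}$$

Choose $s_{nor}$ with $\|s_{nor}\|\le r$ so that $P_\varphi$ is at least $0.9$ times the maximum in (12). If $\sigma<\kappa_0c$, multiply the proposed $\Delta\lambda$ by a factor in $[0,1]$ so that $(C+As_{nor})^T\Delta\lambda\le r$.

**Proposition 2.** *Algorithm S satisfies B2. Under B1 it also satisfies B3.*

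*Proof.* Near a point that is not $\varphi$-stationary, $c$ and $\sigma$ are bounded away from zero, so (12) gives B2. Now let $0<c\le1$. If $\sigma\ge\kappa_0c$, then (12) gives (10). Otherwise $\nu=O(r)$ and $r\le\sqrt c\,\min\{\delta,\beta_0\kappa_0\}$. Since $r\le\beta_0\sigma$, (12) gives $\sigma r=O(P_\varphi)$, and (11) follows. Iterations with $c=0$ are trivially standard. □

We return to the convergence analysis. Under B1 and B3, if $c\le\bar c$ then $|s_{nor}|\le\beta\sqrt c$, and so $|Q(0)-Q(s_{nor})|=O(|s_{nor}|)$. By Lemma 4.2 there is $K_1>0$ such that

$$P_\ell\ge\kappa|d_{tan}|\min\{|d_{tan}|,\delta\}-K_1\nu .\tag{13}$$

Let $\chi_k$ be the smallest value of $|d_{tan}|$ among the trials of iteration $k$. The next lemma shows that $\theta$ is not decreased when $c_k$ is small and $\chi_k$ is not. Its constants do not depend on $\theta$.

**Lemma 6.1.** *Assume B1 and B3, and let $\chi\in(0,1]$. There are $a,\varepsilon>0$ such that, if $c_k\le\varepsilon$ and $\chi_k\ge\chi$, every trial of iteration $k$ satisfies*

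$$\theta=\theta_k\ge\theta_k^{min}\qquad\text{and}\qquad Pred\ge a\,\theta_k\min\{\delta,1\}.$$

*Proof.* Put $a=\kappa\chi^2/2$ and take $\varepsilon\le\bar c$. Call a trial *good* if

$$K_1\nu\le a\min\{\delta,1\}.$$

By (13), a good trial has $P_\ell\ge a\min\{\delta,1\}$. Also $P_\varphi\le c|A||s_{nor}|\le O(c)\min\{\delta,1\}$. Hence, for small $\varepsilon$, a good trial has $\theta^{sup}=1$ and $Pred\ge a\theta\min\{\delta,1\}$. It suffices to prove that all trials are good.

If $c=0$, then $\nu=0$. In a short iteration, (11) makes all trials good once $\varepsilon$ is small.

Consider a standard iteration with $c>0$. Here $\nu\le(\beta+2L_1)c$. Put

$$R=\max\{1,\ K_1(\beta+2L_1)/a\}$$

and require $10R\varepsilon\le\min\{1,\delta_{min}\}$. All trials with $\delta\ge Rc$ are good, and the first trial is among them.

Suppose that a radius below $Rc$ is reached. Then a good trial with $Rc\le\delta<10Rc$ was rejected. For that trial $Pred\ge a\theta\delta$ and, by (4) and (10), $Pred\ge c^2/(2\beta)$. Therefore (9) gives

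$$|Ared-Pred|\le O(\omega(10R\varepsilon))\,(\theta\delta+c^2)\le O(\omega(10R\varepsilon))\,Pred,$$

with constants independent of $\varepsilon$. For small $\varepsilon$ the trial is accepted, a contradiction. □

**Theorem 6.2.** *Assume B1–B3.*

*(a) If $x_k\to x_*$ and $c_k+\chi_k\to0$ along a subsequence, then $x_*$ is an AKKT point.*

*(b) If $\bar\theta>0$, then $\chi_k\to0$ along every subsequence on which $c_k\to0$.*

*(c) If $\bar\theta=0$ and some limit point is feasible, then $c_k\to0$. Moreover, the set $K=\{k\mid\theta_k<\theta_k^{min}\}$ is infinite and $\lim_{k\in K}\chi_k=0$.*

*Consequently, if some limit point is feasible, then some limit point is an AKKT point.*

*Proof.* (a) In each iteration of the subsequence take a trial with $|d_{tan}|=\chi_k$. By B3, $s_{nor}\to0$, so the right side of (7) tends to zero. Since $\Omega$ is a box, $N_\Omega(x_k+s_{nor}+d_{tan})\subset N_\Omega(x_*)$ for large $k$.

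(b) Otherwise Lemma 6.1 gives $Pred\ge a\bar\theta\min\{\delta,1\}$ in all trials of infinitely many iterations. This contradicts Lemma 5.2.

(c) We have $\psi_k-\varphi_k=\theta_k(\ell_k-\varphi_k)\to0$. By Lemma 5.1, $\{\varphi_k\}$ converges, and the feasible limit point forces the limit to be zero. The set $K$ is infinite because $0<\theta_k^{min}\to0$. Lemma 6.1 then gives $\chi_k\to0$ on $K$. □

**Remarks.**

The second inequality of (10) was used only for $\delta<10Rc$. In that range it follows from assumption A5 of [15] when the constant $\alpha$ there is taken small enough. So the argument also covers the general continuous directions $d_{nor}$ allowed in [15].

If all limit points are assumed feasible, the existence of an AKKT limit point does not even require $\sum\tau_k<\infty$. Indeed, suppose that $\chi_k\ge\chi>0$ for large $k$. By Lemma 6.1, $\theta_k^{min}$ is eventually constant, and the proof of Lemma 5.2 gives $Ared_k\ge b>0$ for large $k$. Since $\varphi_k\to0$, we get $\ell_k-\ell_{k+1}\ge b/2$ for large $k$, contradicting B1.

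## 7 Every feasible limit point is an AKKT point

Two more assumptions are needed to control the jumps of $\psi/\theta$. A hat denotes a quantity belonging to the preceding trial of the same iteration.

**B4. Compatibility assumption.** *There is a function $\zeta\ge0$ on $(0,1]$ such that $|\Delta\lambda-\widehat{\Delta\lambda}|\le\zeta(\hat\delta)$ for consecutive trials of standard iterations with $\hat\delta\le1$, and*

$$\omega(t)^2\zeta(t)=O(t).\tag{14}$$

If $\Delta\lambda$ is chosen once in each standard iteration, then $\zeta=0$ and B4 holds for all $C^1$ data. For arbitrary estimates we can take $\zeta=2L_1$. Then B4 holds if $g$ and $A$ are locally Hölder continuous with exponent $1/2$, and in particular if they are Lipschitz.

**B5. Łojasiewicz assumption.** *There is $p\in[1,2)$ such that $c_k^p=O(\sigma_k)$ for the nonstandard iterations with $c_k$ small enough.*

By Proposition 1, B5 holds with $p=1$ if the error bound holds at all feasible limit points. The next proposition covers real analytic and $C^1$ semialgebraic constraints with no constraint qualification.

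**Proposition 3.** *If $C$ is subanalytic, then B1 implies B5.*

*Proof.* We use the following case of [6, Theorem 3.1]. If $F$ is $C^1$ and subanalytic and $F(\bar z)=0$, then $|F|^\alpha=O(|\nabla F|)$ near $\bar z$ for some $\alpha\in[1/2,1)$. This is trivial when $\nabla F(\bar z)\neq0$.

Let $x\in\Omega$ be near a feasible point $x_*$. Let $I$ be the set of indices for which the $i$-th component of $x+d_{nor}$ equals a bound $b_i\in\{l_i,u_i\}$. Define

$$F(z,\mu)=\varphi(z)-\sum_{i\in I}\mu_i(z_i-b_i).$$

Only finitely many such functions occur. Each is $C^1$ and subanalytic and vanishes at $(x_*,0)$, so one exponent $\alpha$ serves for all.

Evaluate at $z=x$ and $\mu_i=\partial_i\varphi(x)$, so that $|\mu|=O(c)$. For $i\in I$ we have $|z_i-b_i|\le\sigma$, and for $i\notin I$ we have $|\partial_i\varphi(x)|\le\sigma/\gamma$. Hence $|\nabla F|=O(\sigma)$ and $|F-\varphi(x)|=O(c\sigma)$. It follows that

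$$c^2/2\le O(\sigma^{1/\alpha})+O(c\sigma),$$

so $c^{2\alpha}=O(\sigma)$ near $x_*$. The covering argument of Proposition 1, with the largest of the exponents, completes the proof. □

Put $W_k=1/\theta_k^{min}$, a nondecreasing sequence with $W_0=1$. The following estimate is the center of this section.

**Lemma 7.1.** *If B1–B5 hold and $c_k\to0$, then $\sum_k(W_{k+1}-W_k)c_k^2<\infty$.*

*Proof.* Let $k$ be large, with $W_{k+1}>W_k$. Then $c=c_k>0$, and some trial of iteration $k$, with radius $\delta$, has $\theta^{sup}=1/W_{k+1}<1$. For this trial, (6) and (13) give

$$W_{k+1}=2-2P_\ell/P_\varphi\le2+2K_1\nu/P_\varphi.\tag{15}$$

If the iteration is not standard, (11) and B5 give $W_{k+1}=O(c^{-p})$. Hence

$$(W_{k+1}-W_k)c^2\le O(1)\int_{W_k}^{W_{k+1}}w^{-2/p}\,dw .$$

These terms have a finite sum because $p<2$.

For a standard iteration we claim that

$$c^2W_{k+1}=O(1/W_k).\tag{16}$$

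The claim gives $(W_{k+1}-W_k)c^2=O(1/W_k-1/W_{k+1})$, which finishes the proof.

If $\delta\ge c$, then $\nu=O(c)$ and $P_\varphi\ge c^2/\beta$. So $cW_{k+1}=O(1)$, and (16) follows.

Let $\delta<c$. As $k$ is large, this trial follows a rejected one, whose radius satisfies $\delta<\hat\delta\le10\delta<10c\le1$. By (10),

$$\min\{P_\varphi,\hat P_\varphi\}\ge c\hat\delta/(10\beta).\tag{17}$$

The rejection, together with (4) and (9), gives

$$0.45\,\hat P_\varphi\le O(\hat\theta\hat\delta\omega(\hat\delta))+O(c\hat\delta\omega(\hat\delta)).$$

By (17), the last term is at most $0.2\hat P_\varphi$ for large $k$. Therefore

$$\hat P_\varphi=O(\hat\theta\hat\delta\omega(\hat\delta))\qquad\text{and}\qquad c=O(\hat\theta\omega(\hat\delta)).\tag{18}$$

Inequality (4) for the rejected trial gives $-\hat\theta\hat P_\ell\le\hat P_\varphi/2$. So $-\hat P_\ell\le O(\hat\delta)$ by (18).

In each of the two trials, (3) shows that $P_\ell$ differs from $-C^T\Delta\lambda$ by $O(\hat\delta)$. Thus, by B4,

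$$-P_\ell\le-\hat P_\ell+O(\hat\delta)+c\zeta(\hat\delta)\le O(\hat\delta)+c\zeta(\hat\delta).$$

Inserting this and (17) in the equality of (15) gives $W_{k+1}=O(1/c+\zeta(\hat\delta)/\hat\delta)$. By (18) and (14),

$$c^2W_{k+1}=O\Big(c+\hat\theta^2\,\frac{\omega(\hat\delta)^2\zeta(\hat\delta)}{\hat\delta}\Big)=O(\hat\theta).$$

Since $\hat\theta\le(1+\tau_k)/W_k$, this proves (16). □

We can now divide the reductions in Lemma 5.1 by $\theta_k$ without losing summability.

**Lemma 7.2.** *Under the hypotheses of Lemma 7.1, $\sum_kAred_k/\theta_k<\infty$.*

*Proof.* Choose $b$ so that $h_k=\ell_k-\varphi_k+b\ge0$ for all $k$, and put $V_k=h_k+W_k\varphi_k\ge0$. We have

$$\frac{Ared_k}{\theta_k}=\Big(h_k+\frac{\varphi_k}{\theta_k}\Big)-\Big(h_{k+1}+\frac{\varphi_{k+1}}{\theta_k}\Big),\qquad \frac1{\theta_k}\le W_{k+1}\le\frac{1+\tau_k}{\theta_k}.$$

Hence

$$V_{k+1}\le(1+\tau_k)\Big(h_{k+1}+\frac{\varphi_{k+1}}{\theta_k}\Big)\le(1+\tau_k)\big[V_k+(W_{k+1}-W_k)\varphi_k\big]-\frac{Ared_k}{\theta_k}.$$

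By Lemma 7.1 and $\prod(1+\tau_k)<\infty$, the sequence $\{V_k\}$ is bounded. Summing the inequalities gives the result. □

**Lemma 7.3.** *Under B1–B5, every feasible limit point is an AKKT point.*

*Proof.* Suppose that $x_*$ is a feasible limit point that is not AKKT. By Theorem 6.2, $\bar\theta=0$ and $c_k\to0$. By part (a) of that theorem, there is $\rho>0$ such that $\chi_k$ is bounded away from zero for large $k$ in

$$J=\{k\mid |x_k-x_*|\le\rho\}.$$

For large $k\in J$, Lemma 6.1 gives

$$\theta_k\ge\theta_k^{min},\qquad Ared_k/\theta_k\ge0.1\,a\min\{\delta_k,1\}.$$

By B1, $|x_{k+1}-x_k|=O(\min\{\delta_k,1\})$. So Lemma 7.2 implies $\sum_{k\in J}|x_{k+1}-x_k|<\infty$.

Choose a large $k_0$ such that $|x_{k_0}-x_*|\le\rho/2$ and the tail of this series from $k_0$ is at most $\rho/2$. By induction, all $k\ge k_0$ belong to $J$. Then $\theta_k^{min}$ is eventually constant and positive, contradicting $\bar\theta=0$. □

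The main theorem collects these results.

**Theorem 7.4.** *Let $f$ and $C$ be continuously differentiable, and let Algorithm 3.1 generate an infinite sequence satisfying B1–B3.*

*(a) All limit points are $\varphi$-stationary.*

*(b) If some limit point is feasible, then $\liminf(c_k+\chi_k)=0$ and some limit point is an AKKT point.*

*(c) If B4 and B5 also hold, every feasible limit point is an AKKT point. In particular, each feasible limit point with the cone-continuity property is a KKT point.*

*Proof.* Combine Theorems 5.3 and 6.2 with Lemma 7.3. □

Propositions 1–3 give the following two special cases.

**Corollary 7.5.** *Let the GMM algorithm, with $|s_{nor}|=O(c)$, generate a bounded infinite sequence for a $C^1$ problem. Suppose that feasible limit points exist and that all of them satisfy MFCQ. Then one of them is a KKT point. Under B4, and in particular for Lipschitz gradients, all of them are KKT points.*

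**Corollary 7.6.** *Let Algorithm S generate a bounded infinite sequence for a $C^1$ problem. Then conclusions (a) and (b) of Theorem 7.4 hold. If $C$ is subanalytic and one multiplier estimate is proposed per iteration, every limit point is either an AKKT point or an infeasible $\varphi$-stationary point.*

## 8 Examples

In both examples $\|\cdot\|=\|\cdot\|_\infty$, $H=0$ and $\delta_{min}=L_1=1$, and the radii tried are $1,\frac12,\frac14,\dots$ The coordinates of $x$ are called $\xi_i$. Every tangent step minimizes $Q$ exactly under the constraints of Step 2.

### 8.1 Condition (14) is sharp

**Theorem 8.1.** *Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. Let $\zeta:(0,1]\to(0,1]$ be nondecreasing, and suppose that (14) fails. Consider*

$$\text{Minimize } f(\xi_1)=\int_0^{|\xi_1|}\omega(t)\,dt\ \text{ subject to }\ \xi_2=0,\quad x\in[-2,2]^2 .$$

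*For every $N\ge0$, the GMM algorithm has a run that satisfies all of B1–B5 except (14) and has the feasible, regular, non-KKT limit point $(1,0)$.*

*Proof.* By concavity, $2\omega$ is a modulus of continuity of $g$, and $f(\delta)\ge\delta\omega(\delta)/2$. In particular $\frac12\le f(1)\le1$. Since the constraint is linear, a step $s=(s_1,s_2)$ has

$$Ared=Pred-\theta\,[f(\xi_1+s_1)-f(\xi_1)-f'(\xi_1)s_1].$$

The run consists of cycles of three iterations. A cycle starts at $(0,c)$ with $\lambda=0$. Writing $\vartheta=\min\{\frac12,\theta_k^{min}\}$, we require that, for some $t=2^{-j}$,

$$c=\frac{\vartheta\,\omega(t)}2,\qquad \frac t{\zeta(t)}\le\frac{0.05\,c^2}{1+N}.\tag{19}$$

By monotonicity, $\omega(t)^2\zeta(t)/t$ is unbounded along $t=2^{-j}$. So (19) can be met, for any $\vartheta$, with $c$ arbitrarily small. It implies $c\le\frac14$ and $t\le c/2$. We keep the symbol $c$ for this starting value throughout the cycle.

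*First iteration.* For $\delta>t$ take $s_c=(\delta,-\min\{0.8\delta,c\})$ and $\Delta\lambda=0$. Then $P_\ell=0$, $\theta^{sup}=\frac12$ and $\theta\ge\vartheta$. The trial is rejected, because

$$\theta f(\delta)\ge c\delta>P_\varphi\ge Pred .$$

For $\delta=t$ take $s_c=(0,-0.8t)$ and $\Delta\lambda=\zeta(t)\le\zeta(2t)$. Put $b=c-0.8t\ge0.6c$. Now $P_\ell=-b\zeta(t)$ and $P_\varphi\le0.8ct$, so (6) gives $\theta\le t/\zeta(t)$. Since $Ared=Pred$, the trial is accepted.

*Second iteration.* From $(0,b)$ with $\lambda=\zeta(t)$, take $s_c=(1,-0.9b)$ and $\Delta\lambda=-\lambda$. Then $P_\ell=\lambda b>0$, so $\theta^{sup}\ge\frac12$ and $\theta^{min}$ does not change. Also $P_\varphi=0.495b^2\ge0.17c^2$, and $\theta\le0.05c^2$ by (19). Hence $\theta f(1)\le0.45P_\varphi\le0.9\,Pred$, and the trial is accepted.

*Third iteration.* Choose $c'\le0.01b$ satisfying (19) for the present $\theta^{min}$. From $(1,0.1b)$ with $\lambda=0$, take $s_c=(-1,c'-0.1b)$ and $\Delta\lambda=0$. Then $P_\ell=1$ and $\theta^{sup}=1$, so $\theta^{min}$ again does not change. Moreover $Ared=Pred-\theta(1-f(1))\ge Pred/2$. The trial is accepted, and a new cycle starts at $(0,c')$.

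Every normal step is no longer than the current infeasibility and achieves at least $0.99$ of the largest possible decrease of $M$. So this is a run of the GMM algorithm in which all iterations are standard. The points $(1,0.1b)$ converge to $(1,0)$, where $f'=1$. □

Taking $\zeta=1$ and $\omega(t)=t^\alpha$ shows that, with arbitrary multiplier estimates, no Hölder exponent $\alpha<1/2$ suffices for the last assertion of Corollary 7.5.

### 8.2 Assumption B3 cannot be omitted

Consider

$$\text{Minimize } -\xi_1-4\xi_2\ \text{ subject to }\ \xi_2^2+\xi_3^2=0,$$

with $\Omega=\mathbb R^3$, $N=0$, zero multipliers and $x_0=(0,1,0)$. We construct a run of the GMM algorithm with $x_k=(2-2r,r,0)$ and $\theta_k\le r^3/4$, where $r=2^{-k}$.

For $\delta\ge r$, the step $s_{nor}=(0,-r/2,0)$ minimizes $M$, and $P_\varphi=r^4/2$.

Trials with $\delta\ge2r$ occur only for $k\ge1$. In them take $s_{tan}=(\delta,0,\delta)$. By induction $\theta\le2r^3\le\min\{1,\delta^3\}/4$, so

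$$Ared\le\theta\delta+(1-\theta)\frac{r^4-\delta^4}2\le\Big(\frac14-\frac34\cdot\frac{15}{32}\Big)\delta^4<0,$$

and these trials are rejected.

For $\delta=r$ take $s_{tan}=(r,0,0)$. Then $P_\ell=-r$, so $\theta\le r^3/4$. Also $Ared\ge Pred-P_\varphi/16\ge\frac78Pred$, and the trial is accepted.

The run satisfies B1 and B2 and converges to $(2,0,0)$. This point is feasible but not AKKT, because the first component of $g+A^Ty$ is always $-1$. Thus exact normal steps can fail even for polynomial data.

## 9 Final remarks

For bounded runs of this class of algorithms, the hypotheses of [15] play the following roles.

(a) Lipschitz continuity is not needed to find one stationary limit point.

(b) For an AKKT limit point, regularity can be replaced by a safeguard on the step, provided that some limit point is feasible.

(c) Smoothness beyond $C^1$ matters only for the stationarity of all feasible limit points, and then only through (14).

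In each case the penalty parameter may be nonmonotone and may tend to zero. When a feasible limit point exists, Theorem 7.4(b) also shows that the stopping test $|C(x)|+|d_{tan}|\le\varepsilon$ is met in finite time for every $\varepsilon>0$, with multipliers supplied by (7).

We have not determined how far B5 can be weakened, and we make no claim about convergence of the whole sequence. The practical effect of short iterations remains to be tested.
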